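# CHANCE IMBALANCE ACTS AS PROPENSITY ERROR: A SHORT PROOF OF FAILURE AND RECOVERY FOR SIGNED COUNTERFACTUAL TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A doubly robust estimate of a counterfactual probability can be negative. Anonymous (2026) proves that all estimated cell masses become positive when sampling error and nuisance-product error are small relative to the least true mass, and that neither requirement can be uniformly improved in order. We give a simpler, self-contained proof of this failure–recovery result. A single binary model supplies both counterexamples, and the sampling failure follows from the nuisance-product failure by one application of Cauchy–Schwarz. This replaces a Rademacher decomposition, a uniform Bernstein bound, and a Stirling moderate-deviation estimate. For $S$ strata of $m$ observations, the argument also weakens the growth condition from $\log S=o(m^{1/3})$ to $\log S=o(m)$. Using Hölder's inequality instead raises the constant in the sampling example from $1/\sqrt2$ to $\sqrt2$, which we show is best possible.

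## 1 INTRODUCTION

A clinic may wish to estimate, for each group of patients, how often a rare complication would occur under a given treatment. Orthogonal learners start from a fitted outcome distribution and add an inverse-propensity correction (Robins et al., 1994; Melnychuk & Feuerriegel, 2026). The corrected probability of the complication can be negative. A categorical model trained against it then has a log loss that is unbounded below.

Take a group of 100 patients with true complication probability $0.05$, fitted probability $0.55$, and fitted propensity $1/2$. Suppose 60 patients are treated and three of them have the complication, exactly the true rate. The corrected probability is

$$q=0.55+\tfrac{2}{100}\,(3-60\times0.55)=-0.05.$$

There are two ways to obtain these data. The true propensity could be $0.6$, so that the sample is typical and the negative value reflects a product of nuisance errors. Or the true propensity could be $1/2$, so that the estimator is unbiased and this group had excess treated patients by chance. The estimator takes the same value in both cases.

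Our proof uses the first explanation to bound the probability of the second. It establishes the central failure–recovery result of Anonymous (2026), which has two halves: a sufficient condition (their Theorem 2) and its converse (their Theorem 3). Theorems 1–2 below contain both at full strength.

The sufficient condition already has a short proof from Hoeffding's inequality. We keep that argument and claim no novelty for it. The technical work in the original proof lies in the converse, and that is the part we replace. We derive the converse from the same upper tail bound, so that no binomial probability has to be approximated. Theorem 3 then identifies the best constant. Appendix A contains all proofs, and Appendix B discusses earlier work, including the classical change-of-measure method on which we rely.

## 2 WHEN DOES CORRECTION PRESERVE POSITIVITY?

### 2.1 Corrected masses and their log risk

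Let $(X_i,A_i,Y_i)$, $i\le n$, be independent copies of $(X,A,Y)$. The label $V=v(X)$ takes $S$ values. Stratum $v$ contains $n_v$ rows, and $n_{\min}=\min_v n_v$. Fix a treatment $a$ and a partition $B_1,\dots,B_J$ of the outcome space. Put $K=SJ$ and

$$e(x)=\mathbb P(A=a\mid X=x),\qquad P_x(B)=\mathbb P(Y\in B\mid X=x,A=a),$$

$$p_{vj}=\mathbb E\{P_X(B_j)\mid V=v\},\qquad p_*=\min_{v,j}p_{vj}.$$

Under the usual identification assumptions, $p_{vj}=\mathbb P(Y^a\in B_j\mid V=v)$. All these objects may vary with $n$.

The fits $\widehat e,\widehat P$ are *proper* if $0<\widehat e\le1$ and every $\widehat P_x$ is a probability law. We assume this throughout. Expectations hold the fits fixed. With $T_i=\mathbf 1(A_i=a)$ and $Z_{ij}=\mathbf 1(Y_i\in B_j)$, the row scores and corrected masses are

$$\psi_{ij}=\widehat P_{X_i}(B_j)+\frac{T_i}{\widehat e(X_i)}\{Z_{ij}-\widehat P_{X_i}(B_j)\},\qquad q_{vj}=\frac1{n_v}\sum_{i:V_i=v}\psi_{ij}. \tag{1}$$

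Note that $\sum_jq_{vj}=1$. The saturated empirical log risk is

$$\sum_v\frac{n_v}{n}L_{q_v}(g_v),\qquad L_q(g)=-\sum_jq_j\log g_j,$$

where each $g_v$ ranges over all probability vectors. If $q_{vj}<0$, sending $g_{vj}$ to zero while the other coordinates stay bounded away from zero sends this risk to $-\infty$.

### 2.2 Which errors must be small?

Define the nuisance errors

$$\delta_e=\|\widehat e-e\|_\infty,\qquad \delta_P=\max_j\sup_x|\widehat P_x(B_j)-P_x(B_j)|,$$

and the biases

$$b_{vj}=\mathbb E\left[\frac{\widehat e(X)-e(X)}{\widehat e(X)}\{\widehat P_X(B_j)-P_X(B_j)\}\,\middle|\,V=v\right],\qquad b=\max_{v,j}|b_{vj}|. \tag{2}$$

**Theorem 1** (Recovery; Anonymous, 2026, Theorem 2)**.** *Let the rows be independent of the fits, and let $e,\widehat e\ge c$ for a constant $c>0$. Given the fits and stratum labels, with $n_{\min}\ge1$, every $t>0$ satisfies*

$$\mathbb P\Big\{\max_{v,j}|q_{vj}-p_{vj}|>t+b\Big\}\le2K\exp\left(-\frac{c^2n_{\min}t^2}{2}\right). \tag{3}$$

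*Suppose in addition that*

$$\sqrt{\frac{\log(2K)}{n_{\min}}}+b=o_p(p_*). \tag{4}$$

*Then, with probability tending to one, all $q_{vj}$ are positive and the saturated log risk has a finite minimum, attained only at the interior point $g_v=q_v$, $v\le S$. Moreover, $b\le c^{-1}\delta_e\delta_P$, so these conclusions hold whenever*

$$\sqrt{\frac{\log(2K)}{n_{\min}}}+c^{-1}\delta_e\delta_P=o_p(p_*). \tag{5}$$

Recovery can fail when either term in equation 5 has the same order as $p_*$, even if the other is negligible.

**Theorem 2** (Failure from either error; strengthening Anonymous, 2026, Theorem 3)**.** *There are models with two outcome cells, uniform overlap, and proper fits that have the following properties.*

(i) Sampling. *Take $S\to\infty$ strata of $m\to\infty$ independent rows each, with $\log S=o(m)$. For any $0<\kappa<1$, one can have*

$$e=\widehat e=\tfrac12,\qquad K=2S,\qquad p_*=\kappa\sqrt{\frac{\log S}{m}},\qquad \mathbb P\Big(\min_{v\le S}q_{v1}<0\Big)\to1.$$

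(ii) Nuisance product. *With a single stratum of $n$ rows, one can have*

$$\delta_e=\delta_P=n^{-1/8},\qquad p_*=\delta_e\delta_P=n^{-1/4},\qquad \mathbb P(q_{11}<0)\to1,$$

*although $\sqrt{\log(2K)/n}=o(p_*)$.*

The original version of part (i) requires $\log S=o(m^{1/3})$ and $\kappa<1/\sqrt2$. Appendices A.1–A.2 prove both theorems, including the one concentration inequality they use.

## 3 HOW LARGE CAN THE SAMPLING CONSTANT BE?

The restriction $\kappa<1$ comes from using the second moment of a likelihood ratio. Moments of order close to one give the exact boundary. This refinement is not needed for Theorems 1–2.

**Theorem 3** (The best constant is $\sqrt2$)**.** *Take $S\to\infty$ strata of $m$ independent rows each, with $\log S=o(m)$. Let $J=2$, $e=\widehat e=1/2$, and $p_*=\kappa\sqrt{\log S/m}$ for a fixed $\kappa>0$.*

(i) Failure. *Fix $0<\eta\le1$. If $\kappa<\sqrt2\,\eta$, there is a model with $P_x(B_1)=p_*$ and $\widehat P_x(B_1)=\eta$ for all $x$ in which $\mathbb P(\min_vq_{v1}<0)\to1$.*

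(ii) Recovery. *If $\kappa>\sqrt2$, then $\mathbb P(\min_{v,j}q_{vj}>0)\to1$ for every such sequence of models and all proper outcome fits independent of the rows.*

The sampling construction of Anonymous (2026) has $\eta=1/2$. Part (i) therefore covers that particular example over its whole stated range $\kappa<1/\sqrt2$. Taking $\eta$ close to one covers every $\kappa<\sqrt2$. The proof is in Appendix A.3.

## 4 DISCUSSION

The two failures have one mechanism: a surplus of treated rows multiplies the error of the outcome fit. An incorrect propensity produces this surplus systematically. With a correct propensity, chance produces a surplus fraction of order $\sqrt{\log S/m}$ in at least one of $S$ strata. Table 1 lists the steps that this observation removes.

Table 1: Ingredients of the two proofs.

| Task | Anonymous (2026) | Present proof |
|---|---|---|
| Recovery | Bias identity, Hoeffding, union bound | The same |
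| Counterexamples | Two separate analyses | One model and one bound, equation 7 |
| Nuisance-product failure | Variance calculation and Chebyshev | Substitution in equation 7 |
| Outcome noise in the sampling failure | Rademacher decomposition, then Bernstein uniformly over strata with a shrinking tolerance | No separate step |
| Probability that one stratum fails | Stirling moderate deviations, conditional on the outcomes | Equation 7 and Cauchy–Schwarz |

We do not treat the boundary case $\kappa=\sqrt2$. The diffusion construction and projection guarantees of Anonymous (2026) are separate results, and we do not revisit them.

## REFERENCES

Anonymous. Orthogonality is not realizability: Signed generative risks and probability-constrained counterfactual learning. Manuscript under review for ICLR 2027, 2026.

Rami Atar, Kamaljit Chowdhary, and Paul Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence, 2013. arXiv:1310.6391.

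Harald Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 736:5–23, 1938.

Pahan Dewasurendra. The sharp tail of uniform stability, 2026. arXiv:2608.24098.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Per Johansson and Mattias Nordin. Inference in experiments conditional on observed imbalances in covariates. *The American Statistician*, 2022. doi: 10.1080/00031305.2022.2054859.

William Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations, 2025. arXiv:2501.03488.

Valentyn Melnychuk and Stefan Feuerriegel. GDR-learners: Orthogonal learning of generative models for potential outcomes. In *International Conference on Learning Representations*, 2026. arXiv:2509.22953.

James M. Robins, Andrea Rotnitzky, and Lue Ping Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

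James Robins, Mariela Sued, Quanhong Lei-Gomez, and Andrea Rotnitzky. Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 22(4):544–559, 2007.

Eric V. Slud. Distribution inequalities for the binomial law. *The Annals of Probability*, 5(3):404–412, 1977.

Anru R. Zhang and Yuchen Zhou. On the non-asymptotic and sharp lower tail bounds of random variables, 2020. arXiv:1810.09006.

## APPENDIX CONTENTS

- A Proofs of failure and recovery
  - A.1 One tail bound and recovery
  - A.2 Both failures from one model
  - A.3 The best constant
- B Related work

## A PROOFS OF FAILURE AND RECOVERY

### A.1 One tail bound and recovery

**Lemma 4** (Hoeffding, 1963)**.** *Let $q$ be the average of $m$ independent copies of a variable $\psi$ with mean $\mu$ and $|\psi|\le1/c$. For $t>0$, each of $\mathbb P(q\ge\mu+t)$ and $\mathbb P(q\le\mu-t)$ is at most $\exp(-c^2mt^2/2)$.*

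*Proof.* The function $\Lambda(\lambda)=\log\mathbb E\exp(\lambda\psi)$ has $\Lambda(0)=0$, $\Lambda'(0)=\mu$, and

$$\Lambda''(\lambda)=\frac{\mathbb E\{\psi^2\exp(\lambda\psi)\}}{\mathbb E\exp(\lambda\psi)}-\Lambda'(\lambda)^2\le c^{-2}.$$

Thus $\mathbb E\exp\{\lambda m(q-\mu)\}\le\exp\{m\lambda^2/(2c^2)\}$. Apply Markov's inequality with $\lambda=\pm c^2t$. □

*Proof of Theorem 1.* Condition on the fits and labels. An untreated row has its score in $[0,1]$. A treated row has weight $w=1/\widehat e(X_i)\in[1,1/c]$ and score $wZ_{ij}-(w-1)\widehat P_{X_i}(B_j)$, a difference of two numbers in $[0,w]$. Hence $|\psi_{ij}|\le1/c$. Also,

$$\mathbb E(\psi_{ij}\mid X_i)=\widehat P_{X_i}(B_j)+\frac{e(X_i)}{\widehat e(X_i)}\{P_{X_i}(B_j)-\widehat P_{X_i}(B_j)\},$$

so the scores in stratum $v$ have mean $p_{vj}+b_{vj}$. Summing the two bounds of Lemma 4 over the $K$ cells proves equation 3. The inequality $b\le c^{-1}\delta_e\delta_P$ is immediate from equation 2.

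Now take $t=p_*/2$. When $b<p_*/2$, the conditional probability of a nonpositive mass is at most

$$\exp\{\log(2K)-c^2n_{\min}p_*^2/8\}.$$

Under equation 4, $\mathbb P(b<p_*/2)\to1$ and $n_{\min}p_*^2/\log(2K)\to\infty$ in probability. The conditional failure probability therefore tends to zero in probability. Since it is bounded by one, its expectation also tends to zero.

Finally, let $q$ and $g$ be strictly positive probability vectors. From $\log x\le x-1$,

$$L_q(g)-L_q(q)=-\sum_jq_j\log(g_j/q_j)\ge\sum_j(q_j-g_j)=0,$$

with equality only at $g=q$. A vector $g$ with a zero coordinate has infinite loss. This proves the claim about the minimizer. □

### A.2 Both failures from one model

Choose $0<p\le1/2$, $0<h\le1-p$, and $0\le\alpha\le1/2$. The only covariate is the stratum label. The outcome $Y$ is binary and unaffected by treatment, with $B_1=\{1\}$. Let $\mathbb P_\alpha$ be the law of one stratum of $m$ independent rows, where $T$ and $Y$ are independent and

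$$T\sim\mathrm{Bernoulli}\Big(\frac{1+\alpha}2\Big),\qquad Y\sim\mathrm{Bernoulli}(p),\qquad \widehat e=\frac12,\qquad \widehat P(B_1)=p+h. \tag{6}$$

The fits are proper, the propensity lies in $[1/2,3/4]$, and

$$p_*=p,\qquad\delta_e=\alpha/2,\qquad\delta_P=h.$$

Let $N$ be the event that the corrected mass of $B_1$ in this stratum is negative. The fits do not involve $\alpha$, so $N$ is the same set of samples for every $\alpha$.

The row score $p+h+2T(Y-p-h)$ has absolute value at most $2$ and mean $p+h-(1+\alpha)h=p-\alpha h$. Lemma 4 with $c=1/2$ gives

$$\mathbb P_\alpha(N)\ge1-\exp\{-m(\alpha h-p)^2/8\}\qquad\text{whenever }\alpha h>p. \tag{7}$$

*Proof of Theorem 2(i).* Write $\rho=\sqrt{\log S/m}$ and fix $\theta$ with $\sqrt\kappa<\theta<1$. Set

$$p=\kappa\rho,\qquad h=\theta,\qquad\alpha=\theta\rho.$$

These values are eventually admissible because $\rho\to0$. Draw the $S$ strata independently from $\mathbb P_0$, so that $e=\widehat e=1/2$. We use $\mathbb P_\alpha$ only for comparison. By equation 7,

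$$\mathbb P_\alpha(N)\ge1-S^{-(\theta^2-\kappa)^2/8}\longrightarrow1.$$

The likelihood ratio of $\mathbb P_\alpha$ to $\mathbb P_0$ is

$$W=\prod_{i=1}^m\{1+\alpha(2T_i-1)\},\qquad\text{with}\qquad\mathbb E_0W^2=(1+\alpha^2)^m\le S^{\theta^2}. \tag{8}$$

By Cauchy–Schwarz,

$$\mathbb P_\alpha(N)^2=\{\mathbb E_0(W\mathbf 1_N)\}^2\le S^{\theta^2}\,\mathbb P_0(N).$$

Since $\theta<1$, it follows that $S\,\mathbb P_0(N)\to\infty$. Hence

$$\mathbb P\Big(\min_vq_{v1}\ge0\Big)=\{1-\mathbb P_0(N)\}^S\le\exp\{-S\,\mathbb P_0(N)\}\longrightarrow0.\qquad\square$$

*Proof of Theorem 2(ii).* Draw one stratum from $\mathbb P_\alpha$ with $m=n$, $h=n^{-1/8}$, $\alpha=2h$, and $p=h^2$. These values are admissible for large $n$. They give $\delta_e=\delta_P=n^{-1/8}$ and $p_*=n^{-1/4}$, while the sampling term is $\sqrt{(\log4)/n}=o(p_*)$. Since $\alpha h-p=n^{-1/4}$, equation 7 yields

$$\mathbb P(q_{11}<0)\ge1-\exp(-\sqrt n/8)\longrightarrow1.\qquad\square$$

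This completes the proof of the failure–recovery result.

### A.3 The best constant

*Proof of Theorem 3(i).* Keep $\rho=\sqrt{\log S/m}$. Fix $u$ with $\kappa/\eta<u<\sqrt2$, and then $r>1$ with $ru^2<2$. In equation 6 take $p=\kappa\rho$, $h=\eta-p$, and $\alpha=u\rho$, which are eventually admissible. Again draw the strata from $\mathbb P_0$. Since $\alpha h-p=\{u\eta-\kappa+o(1)\}\rho$, equation 7 gives $\mathbb P_\alpha(N)\to1$.

For the likelihood ratio $W$ defined in equation 8,

$$\mathbb E_0W^r=\left\{\frac{(1+\alpha)^r+(1-\alpha)^r}{2}\right\}^m=\left\{1+\frac{r(r-1)}2\alpha^2+O(\alpha^4)\right\}^m=S^{r(r-1)u^2/2+o(1)}.$$

Hölder's inequality gives $\mathbb P_\alpha(N)^r\le\mathbb P_0(N)^{r-1}\,\mathbb E_0W^r$. Therefore $\mathbb P_0(N)\ge S^{-ru^2/2+o(1)}$, and $S\,\mathbb P_0(N)\to\infty$. Independence of the strata finishes the proof as before. □

*Proof of Theorem 3(ii).* Condition on the fits and labels, and fix a cell $(v,j)$. The score in equation 1 uses the outcome only on treated rows. Its law is therefore unchanged if we draw $Z\mid X\sim\mathrm{Bernoulli}(P_X(B_j))$, draw a fair coin $T$ independently of $(X,Z)$, and put

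$$\psi=Z+(2T-1)\{Z-\widehat P_X(B_j)\}.$$

The term in braces has absolute value at most one. Averaging first over $T$ gives, for $\lambda\ge0$,

$$\begin{aligned}
\mathbb E\exp(-\lambda\psi)&\le\cosh(\lambda)\,\big[1-p_{vj}\{1-\exp(-\lambda)\}\big]\\
&\le\exp\{\lambda^2/2-p_*(\lambda-\lambda^2/2)\}.
\end{aligned}$$

The second line uses $\cosh\lambda\le\exp(\lambda^2/2)$, $p_{vj}\ge p_*$, and $1-\exp(-\lambda)\ge\lambda-\lambda^2/2$. Take $\lambda=p_*$. Markov's inequality and a union bound yield

$$\mathbb P\Big(\min_{v,j}q_{vj}\le0\Big)\le2S\exp\{-mp_*^2(1-p_*)/2\}=2S^{1-\kappa^2(1-p_*)/2}.$$

This bound does not depend on the fits. It tends to zero because $p_*\to0$ and $\kappa^2>2$. □

## B RELATED WORK

The score in equation 1 is the augmented inverse-probability score of Robins et al. (1994), and its product-form bias is standard. Robins et al. (2007) discuss doubly robust estimates that leave the parameter space. Melnychuk & Feuerriegel (2026) use the correction to train generative models.

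The closest work is Anonymous (2026), which contains the only earlier proof of the failure–recovery result known to us. The statement and proof strategy of Theorem 1 are theirs. So are the formulation and rates of Theorem 2 and the use of Bernoulli models with an overestimated rare cell. Our contributions are the reduction of the sampling failure to the product failure, the wider range of parameters, and Theorem 3.

Bounding a rare event from below by passing to a law under which it is typical goes back to Cramér (1938). The Cauchy–Schwarz and Hölder steps are instances of the known comparison of probabilities through Rényi divergence; see Atar et al. (2013). It is also well known that chance imbalance creates conditional bias in randomized experiments; see, for example, Johansson & Nordin (2022). These ideas combine economically here because the comparison law is the other counterexample, so one calculation serves both.

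Other lower tail bounds could be tried in place of the Stirling step of the original proof. Slud (1977) compares binomial and Gaussian tails, which gives the right exponent but moves the work into the cited theorem. The Paley–Zygmund and reverse Chernoff bounds of Zhang & Zhou (2020) and the elementary block arguments of Kuszmaul (2025) and Dewasurendra (2026, Appendix A.6) avoid normal approximation. As stated, they leave the constant in the exponent unspecified or too large to reach every $\kappa<1/\sqrt2$. Any of these substitutions would also retain the separate control of the outcome averages. Equation 8 keeps the constant explicit and involves only the treatment indicators.
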